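# Four Moments and No More: What a D-SLR Certificate Can Prove about Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The disjoint row-sparse plus low-rank (D-SLR) decomposition stores $k$ rows of an $n\times m$ matrix and fits the others at rank $r$. It comes with a floor, a computable lower bound on the error of every choice of rows. We ask how high an efficient floor can reach when the matrix is noise. The answer is governed by four moments of the principal angles between the column space and the unstored coordinates. We certify these moments for all row sets at once, in quasi-polynomial time. Conversely, any angle distribution with the same four moments can be planted without detection by polynomials of degree $n^{1/100}$. In this low-degree sense we obtain the exact certifiable error for whitened noise, and a sharp rank threshold for Gaussian noise. For a $2m\times m$ matrix with half its rows stored, our floor has the right order below rank $4m/5$, whereas the existing floors collapse by rank $m/2$. Above $4m/5$, noise is low-degree indistinguishable from a matrix of error zero.

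## 1 Introduction

A compression method is easier to trust when it can say how far it is from the best. The D-SLR decomposition of Szolnoky [1] does this. It stores a set $K$ of rows of $W\in\mathbb R^{n\times m}$ and fits the remaining rows $B$ at rank $r$. The best error at the shape $(r,k)$ is

$$E^\star(W)=\min_{|K|=k}E(r,K),\qquad E(r,K)=\sum_{i>r}\sigma_i(W_B)^2. \tag{1}$$

Its certificate rests on a *floor*, a function that is at most $E^\star(W)$ for every $W$. The floors of [1] loosen when many rows and ranks are affordable. Is this a weakness of those floors, or of all efficient floors?

We study this on noise, with $r$, $k$ and $m$ proportional to $n$. Optimisation is then trivial, because all choices of rows have asymptotically the same error. Proving this for a given matrix is another matter. We make three contributions.

1. **Four moments can be certified.** A floor computable in time $n^{O(\log^3n)}$ controls four spectral moments of every row subset of the whitened matrix (Theorem 2). It works at ranks where no partition can rescue the floors of [1].

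2. **Everything else can be hidden.** Any spectrum with the right four moments can be planted on a hidden row set, invisibly to low-degree polynomials (Theorem 5).

3. **The two sides meet.** They give the certifiable error of whitened noise (Theorem 7) and the rank above which no positive floor is certifiable (Theorem 8). On Gaussian noise a gap remains at every shape we consider. For tall matrices its relative size is of order $\sqrt{m/n}$ (Theorem 9).

The negative results are unconditional statements about polynomials, and about the spectral certificates of Corollary 6. For arbitrary algorithms they are evidence of hardness and not a proof.

## 2 Related work

**Row-sparse plus low-rank approximation.** Problem (1) is also called PCA with outliers. Hardt and Moitra [2] solve its zero-error case, for points in general position, when the fraction of unstored rows exceeds $r/m$. They give worst-case hardness beyond that line, and Bhaskara and Kumar [3] give bicriteria approximations. The floors of [1] stop at the same line. Ours crosses it on noise.

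**Hardness of certification.** We follow the quiet-planting strategy of Bandeira, Kunisky and Wein [4], also used for restricted isometry [5]. Those works hide a single vector, whereas we change a constant fraction of a submatrix's singular values. Hiding structure by matching moments is familiar from [6], and reducing to invariant polynomials from [7]. The low-degree model [8] captures many known algorithms, although it has counterexamples as a general predictor [9].

**Spectral certificates.** Our second-moment certificate is the usual quadratic lifting, as in [10]. For the next two moments we use Kikuchi matrices [11], in an operator notation close to that of Hastings [12]. Their coefficients here are dependent, so we bound them with the matrix concentration of Huang and Tropp [13].

**Spectra of submatrices.** Wachter [14] found the limiting angle distribution for one row set. Its first four moments appear for random subsets of frames in [15], and extremes over principal minors are studied in [16]. These results describe values and do not address certification.

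Table 1 compares the floors on one example.

*Table 1: Gaussian noise with $n=2m$ and $k=m$. The true error is of order $nm$ for every fixed $r/m<1$.*

| Floor | Time | Has order $nm$ for |
|---|---|---|
| Split floor [1], any partition | polynomial per partition | at most $r/m<1/2$ |
| Two moments (this paper) | polynomial | $r/m<2/3$ |
| Four moments (this paper) | quasi-polynomial | $r/m<4/5$ |
| Low-degree barrier (this paper) | | no $r/m>4/5$ |

## 3 Problem formulation

**Notation.** Write $T(X;r)=\sum_{i>r}\sigma_i(X)^2$ and $b=n-k$. Throughout, $m\le k\le n-m$ and

$$m/n\to\mu>0,\qquad k/n\to\kappa,\qquad r/m\to\rho\in(0,1),\qquad \beta=1-\kappa.$$

Constants $c,C>0$ may depend on these limits unless stated otherwise, and $n$ is large.

**Angles.** Let $U$ be the column space of $W$, with orthonormal basis $O\in\mathbb R^{n\times m}$ and projector $P=OO^\top$. Let $y(U,B)\in[0,1]^m$ list the eigenvalues of $O_B^\top O_B$. These are the squared cosines of the principal angles between $U$ and $\mathbb R^B$. For uniform $U$ and fixed $B$, their density is [17]

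$$w(y)\propto\prod_a y_a^{(b-m-1)/2}(1-y_a)^{(k-m-1)/2}\prod_{a<a'}|y_a-y_{a'}|. \tag{2}$$

Their empirical law tends to the Wachter law [14]

$$d\nu_0=\frac{\sqrt{(y_+-y)(y-y_-)}}{2\pi\mu\,y(1-y)}\,dy,\qquad y_\pm=\bigl(\sqrt{\beta(1-\mu)}\pm\sqrt{\kappa\mu}\bigr)^2.$$

Put $p_i(y)=\sum_a y_a^i$, and let $\bar p_i$ be its mean under (2).

**Noise.** A *noise matrix* is $W=OA$, where $U$ is uniform and $A$ is an independent invertible $m\times m$ matrix. We require that $A$ has finite moments and a law invariant under left multiplication by orthogonal matrices. This covers independent centred Gaussian rows with any invertible covariance. *Gaussian noise* has independent $N(0,1)$ entries, and *whitened noise* has $A$ orthogonal. An unmarked $\mathbb E$ refers to noise, and $\bar E=\mathbb E\,E(r,K)$.

The function $\sqrt{E(r,K)}$ is 1-Lipschitz in $W$. On Gaussian noise its mean has order $n$, and a union bound over all $K$ limits its deviations to $O(\sqrt n)$. On whitened noise these orders are $\sqrt n$ and $O(1)$. In both cases $E^\star/\bar E\to1$ in probability.

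**Problem.** How close to $\bar E$ can an efficient floor be? Call a law $\mathbb P$ on matrices *quiet* if

$$|\mathbb E_{\mathbb P}\,g-\mathbb E g|\le Cn^{-1/20}\sqrt{\operatorname{Var}g} \tag{3}$$

for every polynomial $g$ of degree at most $n^{1/100}$ in the entries of $W$ and $P$. Suppose $E^\star\le L$ with high probability under a quiet law. A floor that exceeds $L$ on noise would then tell the two laws apart, which no such polynomial can do. We say that there is a *barrier at $L$*.

Section 4 builds the floor, Section 5 the barrier, and Section 6 compares them. Proofs are in the appendix.

## 4 Four moments can be certified

The split floor of [1] partitions the rows into blocks $X_j$. It minimises, over all ways to allocate $k=\sum_jk_j$ stored rows to the blocks, the sum of

$$\max\{T(X_j;r+k_j),\ T(X_j;r)-R(X_j;k_j),\ 0\},$$

where $R(X;k)$ sums the $k$ largest squared row norms. Could a better partition be enough?

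**Proposition 1 (Limit of splitting).** *For every $W$ and every partition, the split floor is at most $\bigl((1-r/m-k/n)_++1/r\bigr)\|W\|_F^2$.*

So splitting gives almost nothing once $\rho\ge\beta$. We use the angles instead. The moment $p_i$ is a polynomial of degree $i$ in the indicator of $B$. Up to $i=4$, its fluctuations can be bounded by the norm of a matrix indexed by small sets of rows.

**Theorem 2 (Moment certificate).** *There is a number $\epsilon(U)$, computable in time $n^{O(\log^3n)}$, such that*

$$|p_i(y(U,B))-\bar p_i|\le m\,\epsilon(U)$$

*for every $U$, every $B$ of size $b$ and every $i\le4$. For uniform $U$, $\epsilon(U)\to0$ in probability. For $i\le2$, polynomial time suffices.*

For a law $\nu$ on $[0,1]$, let $\tau(\nu)$ be the integral of its quantile function over $[0,1-\rho]$. Let $\mathcal M$ be the set of laws on $[0,1]$ with the same first four moments as $\nu_0$, and define

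$$\mathsf V=\min_{\nu\in\mathcal M}\tau(\nu).$$

**Corollary 3 (Four-moment floor).** *There is a floor, valid for every matrix and computable in time $n^{O(\log^3n)}$, that on noise is at least $\sigma_m(W)^2\,m\,(\mathsf V-o(1))$ with high probability.*

## 5 Everything else can be hidden

Call $y^*\in[0,1]^m$ *admissible* if $|p_i(y^*)-\bar p_i|\le n^{1/5}$ for $i\le4$. To plant it, draw $B$ uniformly. Draw uniform orthonormal frames $(e_a)_{a\le m}$ in $\mathbb R^B$ and $(e'_a)_{a\le m}$ in $\mathbb R^K$, and set

$$U=\operatorname{span}\bigl\{\sqrt{y^*_a}\,e_a+\sqrt{1-y^*_a}\,e'_a\bigr\}_{a\le m}. \tag{4}$$

Then $y(U,B)=y^*$. Output $W=OA$, with $A$ as in the noise model.

Why should this be hard to see? A symmetric polynomial of degree $j$ can use the moments beyond the fourth at most $j/5$ times in each monomial. Each is off by at most $n$, so the squared signal is about $n^{2j/5}$ at most. Hiding $B$ damps it by about $n^{-j/2}$. One lemma gives both estimates.

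**Lemma 4 (Extrapolation).** *Let $g$ be a symmetric polynomial in $y$ of degree at most $j$, where $1\le j\le n^{1/100}$. Let $\Lambda\ge n^{1/5}$, and suppose $|p_i(y^*)-\bar p_i|\le\Lambda^i$ for all $i\le j$. Then*

$$|g(y^*)|\le(Cj^{5/2}\Lambda)^j\,(\mathbb Eg^2)^{1/2}.$$

**Theorem 5 (Quiet planting).** *For every admissible $y^*$ the planted law is quiet, with a constant independent of $y^*$.*

A barrier has the following unconditional consequence.

**Corollary 6 (Spectral certificates).** *Suppose there is a barrier at $L$. Let $X$ be a symmetric $N\times N$ matrix of polynomials of degree at most $\Delta$ in $W$ and $P$, such that $\|X\|<1$ always implies $E^\star>L$. If $\log N=o(q)$ and $2q\Delta\le n^{1/100}$, then $(\mathbb E\|X\|^{4q})^{1/4q}\ge1-o(1)$.*

## 6 What can be certified on noise

On whitened noise the error depends on the angles alone, so the floor and the barrier coincide.

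**Theorem 7 (Exact certifiable error).** *On whitened noise, the four-moment floor reaches $m(\mathsf V-o(1))$, and there is a barrier at $m(\mathsf V+o(1))$. The true error is $m(\tau(\nu_0)+o(1))$, and $\mathsf V<\tau(\nu_0)$.*

Whether the error is zero depends only on the angles in every noise model. This gives a common threshold.

**Theorem 8 (Rank threshold).** *Let*

$$\rho^*=1-\frac1{1+\zeta+(1-\mu)\zeta^2},\qquad \zeta=\frac{\beta}{\mu\kappa}.$$

*For every noise model the following hold.*

1. *If $\rho<\rho^*$, then $\mathsf V>0$. On Gaussian noise the four-moment floor is then a constant fraction of $E^\star$.*
2. *If $\rho>\rho^*$, there is a quiet law under which $E^\star=0$ always.*

For $\mu=\kappa=1/2$ we have $\zeta=2$ and $\rho^*=4/5$. Below the threshold, Gaussian noise still has a gap, which shrinks as the matrix gets taller.

**Theorem 9 (Gap at every shape).** *On Gaussian noise there is a barrier at $(1-\varepsilon)\bar E$ for some $\varepsilon=\varepsilon(\mu,\kappa,\rho)>0$. For small $\mu$ one can take $\varepsilon=c\sqrt\mu$, and a polynomial-time floor reaches $(1-C\sqrt\mu)\bar E$ with high probability. Here $c$ and $C$ depend only on $\kappa$ and $\rho$.*

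## 7 Conclusion

Part of the slack in the D-SLR certificate can be removed by certifying four moments of the principal angles. On whitened noise, the remaining slack is exactly what a quietly planted rival could gain. We do not know whether four moments can be certified in polynomial time, or the exact certifiable constant for Gaussian noise below the threshold. The exponent $1/100$ has not been optimised.

# Supplementary Materials

An $L$-Lipschitz function on $SO(n)$ deviates from its mean by $t$ with probability at most $2e^{-cnt^2/L^2}$ [18]. The uniform projector $P$ is a 2-Lipschitz function of a Haar rotation, in Frobenius norm. With the Hoffman–Wielandt inequality, every $L$-Lipschitz $\phi$ on $[0,1]$ therefore satisfies

$$\Pr\Bigl(\Bigl|\sum_a\phi(y_a)-\mathbb E\sum_a\phi(y_a)\Bigr|>t\Bigr)\le2e^{-ct^2/L^2}. \tag{5}$$

## A Proof of Proposition 1

Let $X_j$ have $s_j$ rows, and choose an allocation with $k_j\ge\lfloor s_jk/n\rfloor$. Blocks with $s_j\le r$ contribute zero. The others have $k_j/s_j\ge k/n-1/r$.

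The largest terms of a sum carry at least their proportional share, and $X_j$ has at most $\min(s_j,m)$ non-zero singular values. So each term of the block's maximum is at most $(1-r/m-k_j/s_j)_+\|X_j\|_F^2$. Sum over $j$. ∎

## B Proof of Theorem 2 and Corollary 3

**Reduction to cycles.** Let $P_B$ project onto $\mathbb R^B$, so that $p_i=\operatorname{tr}(P_BP)^i$. Put $D=2P_B-I=\operatorname{diag}(a_1,\dots,a_n)$ and $\hat G=P-(m/n)I$. We have $D^2=I$, and $\hat G^2$ is a combination of $I$ and $\hat G$. So $p_i$ is a constant plus a combination, with bounded coefficients, of $\operatorname{tr}(D\hat G)^{i'}$ for $1\le i'\le i$.

Let $G$ be $P$ with its diagonal set to zero, so $\|G\|\le1$. Replacing $\hat G$ by $G$ changes each trace by at most $4n\delta$, where $\delta=\max_u|P_{uu}-m/n|$. This is computable, and $\mathbb E\delta\le C\sqrt{\log n/n}$. Since $\operatorname{tr}DG=0$, it remains to bound

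$$\Delta_i=\bigl|\operatorname{tr}(DG)^i-\mathbb E\operatorname{tr}(DG)^i\bigr|,\qquad i=2,3,4,$$

by computable quantities that do not depend on $D$ and are $o(n)$ on noise.

**The matrices.** Let $\ell=\lceil\log^3n\rceil$. Take an orthonormal basis $(e_S)$ indexed by sets of rows, and let $\mathcal F$ be the span of those with $|S|\le\ell$. Let $d_ue_S=e_{S\setminus\{u\}}$ if $u\in S$, and $d_ue_S=0$ otherwise. Define the $n\times n$ matrix $M_2=(G_{uv}^2)$ and, on $\mathcal F$,

$$M_3=\sum_{u,v,w}G_{uv}G_{vw}G_{wu}\,d_u^*d_vd_w,\qquad M_4=\sum_{u,v,w,x}G_{uv}G_{vw}G_{wx}G_{xu}\,d_u^*d_v^*d_wd_x.$$

The means of their coefficients, like the $\bar p_i$, are explicit rational functions of the dimensions [19].

Consider the unit vectors $\psi_l=\binom nl^{-1/2}\sum_{|S|=l}\bigl(\prod_{u\in S}a_u\bigr)e_S$. Counting sets gives

$$\langle\psi_{\ell-1},M_3\psi_\ell\rangle=\tbinom{n-3}{\ell-2}\bigl[\tbinom n\ell\tbinom n{\ell-1}\bigr]^{-1/2}\operatorname{tr}(DG)^3.$$

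In $\langle\psi_\ell,M_4\psi_\ell\rangle$, a term of $\operatorname{tr}(DG)^4$ with $s$ distinct indices has weight $\binom{n-s}{\ell-2}/\binom n\ell$. These weights agree up to a factor $1+O(\ell/n)$. The terms with $s<4$ have total absolute value at most $2\sum_u(\sum_vG_{uv}^2)^2\le2n$. Hence, for every $U$ and $D$,

$$\Delta_2\le n\|M_2-\mathbb EM_2\|,\qquad \Delta_i\le C(n/\ell)^{i/2}\|M_i-\mathbb EM_i\|+C\ell\quad(i=3,4). \tag{6}$$

These bounds define $\epsilon(U)$ and give the stated running times.

**Derivatives.** The *energy* of a family of matrices $(X_\iota)$ is the supremum of $\sum_\iota\|X_\iota\psi\|^2$ over unit vectors $\psi$. Suppose $G$ is symmetric with $\|G\|\le1$ and $|G_{uv}|\le\gamma\le1/\ell$. We claim that the derivatives $\partial M_i/\partial G_{uv}$, and their transposes, have energy at most

$$C\ \ (i=2),\qquad C\ell\ \ (i=3),\qquad C\gamma^2\ell^2\ \ (i=4). \tag{7}$$

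For $i=2$ this follows from $\sum_vG_{uv}^2\le1$. For the others we use three facts.

(a) The $d_u$ commute and have norm at most one, and $\sum_u\|d_u\psi\|^2\le\ell\|\psi\|^2$ on $\mathcal F$.

(b) For any vectors $\phi_w$, we have $\sum_v\|\sum_wG_{vw}\phi_w\|^2\le\sum_w\|\phi_w\|^2$.

(c) If $H$ is symmetric, $Y=\sum H_{wx}d_wd_x$ and $\phi\in\mathcal F$, then

$$\|Y^*\phi\|^2\le\|Y\phi\|^2+(2\|H\|_F^2+4\ell\|H\|^2)\|\phi\|^2.$$

To prove (c), identify $e_S$ with the monomial $\xi^S$, in the space of polynomials with orthogonal monomials and $\|\xi^\alpha\|^2=\alpha!$. Then $Y$ is the restriction of $\hat Y=\sum H_{wx}\partial_w\partial_x$ to multilinear polynomials. Also $Y^*\phi$ is the multilinear part of $\hat Y^*\phi=(\xi^\top H\xi)\phi$. Now

$$[\hat Y,\hat Y^*]=2\|H\|_F^2+4\sum_{w,x}(H^2)_{wx}\xi_w\partial_x,$$

and the last sum has norm at most $\ell\|H\|^2$ in degree at most $\ell$.

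Each derivative of $M_4$ is a sum of eight terms of the following three kinds. The list is closed under transposition.

- The first is $d_u^*d_v^*Y_{uv}$, with $Y_{uv}=\sum_{w,x}G_{vw}G_{wx}G_{xu}d_wd_x$. By (a) and two uses of (b), its energy is bounded through
$$\sum_{u,v}\|Y_{uv}\psi\|^2\le\sum_{w,x}G_{wx}^2\|d_wd_x\psi\|^2\le\gamma^2\ell^2.$$
- The second is $Y_{uv}^*d_ud_v$. The symmetrised coefficient matrix of $Y_{uv}$ has $\|H\|_F\le\gamma$ and $\|H\|\le\gamma^2$. Apply (c) to $\phi=d_ud_v\psi$, and note that $\|Y_{uv}\phi\|\le\|Y_{uv}\psi\|$ by (a). The energy is at most $7\gamma^2\ell^2$.
- The third is $d_v^*\sum_uG_{vu}d_u^*\sum_xG_{ux}G_{xw}d_xd_w$, indexed by $(v,w)$. Drop $d_v^*$, apply (b), drop $d_u^*$ and apply (b) again. The energy is at most $\gamma^2\ell^2$.

For $M_3$, including transposes, there are four kinds:

$$d_w^*d_v^*\sum_uG_{vu}G_{uw}d_u,\qquad d_v^*\sum_wG_{vw}G_{wu}d_w^*d_u,\qquad d_u^*\sum_wG_{uw}G_{wv}d_wd_v,\qquad \sum_uG_{uv}G_{uw}d_u^*d_vd_w.$$

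In the first three, drop the leading operators and apply (b). The energies are at most $\ell$, $\ell$ and $\gamma^2\ell^2$. In the fourth, $\sum_uG_{uv}G_{uw}d_u$ has norm at most $\gamma\sqrt\ell$ on $\mathcal F$, by (a) and Cauchy–Schwarz. So the energy is at most $\gamma^2\ell^3\le\ell$. This proves (7).

**Concentration.** We use the moment inequality of [13] on $SO(n)$, whose Ricci curvature is at least $cn$. For a smooth symmetric matrix function $M$, derivatives $\partial_\iota$ along an orthonormal frame, and an integer $q\ge2$, it states

$$\bigl(\mathbb E\operatorname{tr}(M-\mathbb EM)^{2q}\bigr)^{1/2q}\le C\sqrt{q/n}\,\Bigl(\mathbb E\operatorname{tr}\bigl[\textstyle\sum_\iota(\partial_\iota M)^2\bigr]^q\Bigr)^{1/2q}. \tag{8}$$

We apply it to symmetric dilations with $q=\lceil\ell\log n\rceil$, so that the trace costs only a constant factor.

Take $\gamma=C\sqrt{\log n/n}$. Obtain $\tilde G$ by applying to each entry of $G$ a smooth 1-Lipschitz function that is bounded by $\gamma$ and is the identity on $[-\gamma/2,\gamma/2]$. Then $\tilde G=G$ with probability at least $1-n^{-10}$, so this replacement changes $\mathbb EM_i$ by $O(n^{-6})$.

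The matrix $\tilde G$ is a 2-Lipschitz function of the rotation, so the chain rule multiplies energies by at most four. Rescaling $\tilde G$ to have norm at most one costs a factor $\max(1,\|\tilde G\|)^6$ in (7). This factor is bounded in $L^q$, because $\|\tilde G\|$ is 2-Lipschitz with median at most one.

By (8), the three norms in (6) have orders $\sqrt{q/n}$, $\sqrt{q\ell/n}$ and $\gamma\ell\sqrt{q/n}$ in probability. The bounds (6) therefore have orders

$$\sqrt{n\ell\log n},\qquad n\sqrt{\log n/\ell},\qquad n\log n/\sqrt\ell.$$

All are $o(n)$, which proves Theorem 2.

**The floor.** Output zero if $W$ is rank deficient. Otherwise $E(r,K)\ge\sigma_m(W)^2\,T(O_B;r)$, and $T(O_B;r)$ is the sum of the $m-r$ smallest $y_a$.

Consider measures $\nu',\nu''$ on $\{0,1/n,\dots,1\}$ with masses $1-r/m$ and $r/m$. Minimise $\int y\,d\nu'$, subject to the first four moments of $\nu'+\nu''$ lying within $\epsilon(U)+4/n$ of $\bar p_i/m$. This is a linear program. Rounding the true $y_a$ down gives a feasible point for every $B$, so $\sigma_m(W)^2m$ times its value is a floor. When $\epsilon(U)\to0$, every weak limit of $\nu'+\nu''$ lies in $\mathcal M$. So the value is at least $\mathsf V-o(1)$. ∎

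## C Proof of Lemma 4

Write $\|g\|=(\mathbb Eg^2)^{1/2}$. Fix a closed interval $I\subset(y_-,y_+)$ and a point $x_0\in I$.

**The angles are spread out.** Let $z=x+\mathrm i\eta$ with $x\in I$, and put $s(z)=\frac1n\sum_a(z-y_a)^{-1}$. Let

$$f(y)=\frac{y(1-y)}{z-y}=\frac{z(1-z)}{z-y}+y+z-1.$$

Expand $\int\sum_a\partial_a\bigl(f(y_a)w(y)\bigr)dy=0$ using (2), and multiply by $2/n^2$. This gives

$$z(1-z)\,\mathbb Es^2+\frac{(b-m)(1-z)-(k-m)z}{n}\,\mathbb Es+\frac{m(n-m)}{n^2}=O(n^{-1}\eta^{-2}).$$

By (5), $\mathbb Es^2=(\mathbb Es)^2+O(n^{-2}\eta^{-4})$. At $\eta=0$ the limiting quadratic has real coefficients and discriminant $(x-y_-)(x-y_+)\le-c$. Hence $|\operatorname{Im}\mathbb Es|\ge c$ for $n^{-1/8}\le\eta\le\eta_0$, where $\eta_0$ is a small constant.

For any $l>0$,

$$|\operatorname{Im}\mathbb Es|\le\frac{\mathbb E\#\{a:|y_a-x|\le l\}}{n\eta}+\frac{\eta}{l^2}.$$

Take $l=|I|/(32j^2)$ and let $\eta$ be a small constant times $l^2$. The expected count is then at least $cnl^2$. Apply (5) to a $(1/l)$-Lipschitz cutoff that equals one within distance $l$ of $x$ and zero beyond $2l$. Take a union bound over a grid of mesh $l$. We obtain an event $\mathcal E$, of probability at least $1-e^{-n}$, on which every subinterval of $I$ of length $|I|/(4j^2)$ contains at least $cnj^{-4}$ of the $y_a$.

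Let $h$ be any polynomial of degree at most $j$. Markov's inequality for polynomials gives $\max_I|h'|\le(2j^2/|I|)\max_I|h|$. So $|h|$ is at least half its maximum on one such subinterval. On $\mathcal E$ it follows that

$$\sum_ay_a(1-y_a)h(y_a)^2\ge cnj^{-4}\max_Ih^2. \tag{9}$$

**Derivatives in the moments.** The Jacobi operator $g\mapsto-w^{-1}\sum_a\partial_a\bigl(w\,y_a(1-y_a)\partial_ag\bigr)$ is self-adjoint on symmetric polynomials of degree at most $j$. It is triangular in the monomial basis. Its eigenvalues are $\sum_a\lambda_a(\lambda_a-a+n/2)$, for partitions $\lambda$ with $|\lambda|\le j$ [17]. These are at most $jn$, so

$$\mathbb E\sum_ay_a(1-y_a)(\partial_ag)^2\le jn\|g\|^2. \tag{10}$$

Let $t_i=\sum_a(y_a-x_0)^i$. Since $j\le m$, $g$ is a unique polynomial in $t_1,\dots,t_j$. Its monomials $t^\alpha$ have weight $\sum_ii\alpha_i\le j$. Let $g_i=\partial g/\partial t_i$, again a symmetric polynomial of degree at most $j$. Then

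$$\partial_ag=h(y_a),\qquad h(x)=\sum_i i\,g_i\,(x-x_0)^{i-1}.$$

Repeated use of Markov's inequality gives $|g_i|\le(Cj^2)^{i-1}\max_I|h|$. With (9) and (10),

$$\mathbb E[g_i^2\mathbf 1_{\mathcal E}]\le(Cj^{5/2})^{2i}\|g\|^2.$$

To remove $\mathcal E$, view $g_i$ as a polynomial of degree at most $j$ in $P$. These polynomials form a rotation-invariant space of dimension at most $(n^2+1)^j$. Its reproducing kernel equals that dimension on the diagonal, so $\sup g_i^2\le(n^2+1)^j\|g_i\|^2$. The complement of $\mathcal E$ thus carries at most half of $\|g_i\|^2$, and

$$\|g_i\|\le(Cj^{5/2})^i\|g\|. \tag{11}$$

**Taylor expansion.** The binomial theorem gives $|t_i(y^*)-\mathbb Et_i|\le(2\Lambda)^i$. By (5), $t_i-\mathbb Et_i$ has $L^{2j}$ norm at most $Cj^{3/2}\le C\Lambda$. So $t_i(y^*)-t_i(y)$ has $L^{2j}$ norm at most $(C\Lambda)^i$. Expand around the random point $y$:

$$g(y^*)=\sum_\alpha\frac1{\alpha!}\,\partial_t^\alpha g(y)\,\bigl(t(y^*)-t(y)\bigr)^\alpha.$$

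There are at most $2^j$ multi-indices of weight at most $j$. Iterating (11) and using Hölder's inequality, each term has expected absolute value at most $(Cj^{5/2}\Lambda)^j\|g\|$. ∎

## D Proof of Theorem 5 and Corollary 6

**Reduction to subspaces.** Let $g$ have degree at most $J=\lfloor n^{1/100}\rfloor$. Average $g(OA,OO^\top)$ over $A$. The result has degree at most $2J$ in $O$ and is invariant under right multiplication by orthogonal matrices. By the first fundamental theorem of invariant theory, it is a polynomial of degree at most $J$ in $P$. Averaging preserves both means in (3) and cannot raise the variance. So assume $g$ is such a polynomial.

**Harmonics.** We use three classical facts.

- The polynomials of degree at most $j\le m$ in $P$ form the orthogonal sum of spaces $V_\lambda$, one for each partition with $|\lambda|\le j$. Here $V_\lambda$ is the absolutely irreducible representation of $O(n)$ with diagram $2\lambda$ [17, 20].
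- Each $V_\lambda$ has a one-dimensional subspace fixed by $O(b)\times O(k)$ [17].
- For $|\lambda|=j$, the dimension of $V_\lambda$ is a product of $2j$ ratios, with numerators at least $n-4j$ and hook lengths as denominators [21]. So it is at least $(n/4j)^{2j}$ when $8j\le n$.

Fix $\lambda$ with $|\lambda|=j\ge1$. Let $f_B\in V_\lambda$ be a unit vector fixed by the stabiliser of $\mathbb R^B$. Every $U$ has the form (4), with $y(U,B)$ in place of $y^*$. In that frame the non-zero entries of $P$ are $y_a$, $1-y_a$ and $\sqrt{y_a(1-y_a)}$. Sign changes of the frame make $f_B$ even in each square root, and permutations make it symmetric. Thus $f_B=F_\lambda(y(U,B))$ for a symmetric polynomial $F_\lambda$ of degree at most $j$. We use the same $F_\lambda$ for every $B$.

Given $B$, planting averages over the stabiliser. So the component $g_\lambda$ of $g$ has planted mean $F_\lambda(y^*)\langle g_\lambda,\mathbb E_Bf_B\rangle$. By Cauchy–Schwarz,

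$$|\mathbb E_{\mathbb P}\,g-\mathbb Eg|^2\le\operatorname{Var}(g)\sum_{1\le|\lambda|\le J}F_\lambda(y^*)^2\,\|\mathbb E_Bf_B\|^2. \tag{12}$$

**The signal.** We always have $|p_i(y^*)-\bar p_i|\le n$. With admissibility, Lemma 4 applies with $\Lambda=n^{1/5}$ and gives

$$F_\lambda(y^*)^2\le(Cj^5n^{2/5})^j.$$

**The damping.** For any $b$-dimensional subspace $S$, define $f_S$ by evaluating $F_\lambda$ at the squared cosines between $U$ and $S$. This is a rotation of $f_B$. Put $\varphi(S)=\langle f_B,f_S\rangle$. For uniform $S$, Schur orthogonality gives

$$(\mathbb E\varphi^2)^{1/2}=(\dim V_\lambda)^{-1/2}\le(4j/n)^j.$$

Since $f_S$ is a polynomial in the traces $\operatorname{tr}(P_SP)^i$ of weight at most $j$, the function $\varphi$ has degree at most $j$ in $P_S$. It is fixed by the stabiliser of $\mathbb R^B$. If $b\le k$, it is therefore a symmetric polynomial in $y(S,B)$, and Lemma 4 applies with $b$ in place of $m$. If $b>k$, use $S^\perp$ and $K$ instead.

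Evaluate $\varphi$ at a random coordinate subspace $\mathbb R^{B'}$. In either case the first power sum is off by $|B\cap B'|-b^2/n$, and every other by at most $n$. So we may take

$$\Lambda=\sqrt n+\bigl||B\cap B'|-b^2/n\bigr|.$$

Hoeffding's inequality gives $\mathbb E_{B'}\Lambda^j\le(C\sqrt{jn})^j$. Hence

$$\|\mathbb E_Bf_B\|^2=\mathbb E_{B'}\varphi(\mathbb R^{B'})\le(Cj^4n^{-1/2})^j.$$

There are at most $2^j$ partitions of $j$, so the sum in (12) is at most $\sum_{j=1}^J(Cj^9n^{-1/10})^j$. The first twenty terms are $O(n^{-1/10})$, and each later term is at most $(Cn^{-1/100})^j$. This proves (3).

**Corollary 6.** Take $g=\operatorname{tr}X^{2q}\ge0$. Under the quiet law, $g\ge1$ with high probability. By (3),

$$1-o(1)\le(\mathbb Eg^2)^{1/2}\le N(\mathbb E\|X\|^{4q})^{1/2}.$$

Take $2q$-th roots. ∎

## E Proof of Theorems 7 and 8

We first show how to move points while controlling four moments. Let $\nu_1$ be a law whose support contains a closed interval $I$. Consider points $x_1,\dots,x_m$ whose empirical law lies in a small weak neighbourhood of $\nu_1$.

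**Repair.** Let $\chi\ge0$ be a non-zero continuous bump supported in the interior of $I$. Move each point by $\chi(x)\sum_{i=0}^3c_ix^i$. The change in the first four empirical moments is a polynomial in $(c_i)$, with coefficients weakly continuous in the empirical law. At $\nu_1$ its linear part is, up to row scaling, the Gram matrix of $1,x,x^2,x^3$ in $L^2(\chi\,d\nu_1)$. This is invertible. By the inverse function theorem, any small prescribed change $e\in\mathbb R^4$ is achieved by moving points within $I$, each by $O(|e|)$.

**Descent.** Let $\psi$ be bounded and $\nu_1$-almost everywhere continuous. Suppose it does not agree almost everywhere with a cubic on the interior of $I$. By linear independence there is a continuous $v$, supported in that interior, with

$$\int vx^i\,d\nu_1=0\quad(0\le i\le3),\qquad\int v\psi\,d\nu_1=-1.$$

Fix a small $\delta>0$ and move each point by $\delta v(x)$. If the neighbourhood is small enough, the four moments change by $O(\delta^2)$. Repair this change. The final points $x_a^*$ have the original four moments, have moved by $O(\delta)$, and satisfy

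$$\frac1m\sum_a(x^*_a-x_a)\psi(x_a)\le-\delta/2. \tag{13}$$

**Theorem 7.** The floor is Corollary 3, since $\sigma_m(W)=1$. The true error follows from Section 3.

Given $\nu\in\mathcal M$, take $m$ equally spaced quantiles of $(1-\delta)\nu+\delta\nu_0$. Their four moments differ from $\bar p_i/m$ by $o(1)$. A repair inside $(y_-,y_+)$ makes them admissible and moves no point at zero. Let $\delta\to0$ slowly. We obtain admissible vectors whose empirical law tends to $\nu$ and whose share of zeros tends to $\nu(\{0\})$. Planting a minimiser of $\tau$ gives the barrier, by Theorem 5.

For strictness, let $\theta$ be the $(1-\rho)$-quantile of $\nu_0$. Apply the descent to the quantiles of $\nu_0$, with $\psi=\mathbf 1_{x<\theta}$ and $\theta$ in the interior of $I$. By (13), any weak limit $\nu\in\mathcal M$ of the results has $\tau(\nu)\le\tau(\nu_0)-\delta/2$.

**Theorem 8.** We have $\tau(\nu)=0$ exactly when $\nu(\{0\})\ge1-\rho$. So we find the largest atom at zero in $\mathcal M$.

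Put $v=\mu\beta\kappa$ and $u=\mu(\kappa-\beta)$. The law $\nu_0$ has mean $\beta$, and its next three central moments are $v$, $uv$ and $u^2v+(2-\mu)v^2$. Its first monic orthogonal polynomials are therefore

$$1,\qquad y-\beta,\qquad(y-\beta)(y-\beta-u)-v,$$

with squared norms $1$, $v$ and $(1-\mu)v^2$. Their values at zero are $1$, $-\beta$ and $\beta^2(1-\mu)$. So every $\nu\in\mathcal M$ satisfies

$$\nu(\{0\})\le\min_{\deg h\le2,\ h(0)=1}\int h^2\,d\nu_0=\frac1{1+\zeta+(1-\mu)\zeta^2}=1-\rho^*.$$

The three-point Gauss–Radau rule for $\nu_0$ with a node at zero attains this bound. It is exact to degree four, has positive weights, and has its other nodes in $(y_-,y_+)$ [22].

If $\rho<\rho^*$, compactness of $\mathcal M$ gives $\mathsf V>0$. On Gaussian noise $\sigma_m(W)^2/n\to(1-\sqrt\mu)^2$ [23], so the floor has order $nm$. If $\rho>\rho^*$, plant the Gauss–Radau law. Then $y^*$ has at least $m-r$ zeros, so $W_B$ has rank at most $r$.

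With two moments and linear $h$, the bound on the atom is $1/(1+\zeta)$. This gives the entry $2/3$ in Table 1. ∎

## F Proof of Theorem 9

**The floor.** Use Appendix B with two moments. By Cauchy–Schwarz, a law with mean $\beta$ and variance $\mu\beta\kappa$ has $\tau\ge(1-\rho)\beta-\sqrt{\mu\beta\kappa}$. Combine this with $\sigma_m(W)^2/n\to(1-\sqrt\mu)^2$ and $\bar E\le b(m-r)$.

**The error as a function of the angles.** On Gaussian noise, $AA^\top$ is a Wishart matrix with $n$ degrees of freedom. So given $y$, in both the noise and the planted model, the singular values of $W_B$ are distributed as those of $Z\operatorname{diag}(\sqrt y)$. Here $Z$ has independent standard Gaussian columns $z_1,\dots,z_m\in\mathbb R^n$. The error is then distributed as

$$\mathcal T(y)=\min_Q\sum_ay_a\|Qz_a\|^2,$$

where $Q$ ranges over orthogonal projectors of rank $n-r$. Draw $y$ from (2) and let $Q$ be its minimiser. For any $y^*$,

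$$\mathcal T(y^*)\le\mathcal T(y)+\sum_a(y^*_a-y_a)\|Qz_a\|^2. \tag{14}$$

**The slopes.** This step is an eigenvector calculation of the kind in [24]. The matrix $S=\frac1n\sum_ay_az_az_a^\top$ has the non-zero spectrum of $W_B^\top W_B/n$, in law. By the Marchenko–Pastur theorem [23], its spectral law tends to an atom at zero plus the density

$$\frac{\sqrt{4\beta\mu-(x-\beta-\mu)^2}}{2\pi x}.$$

Its $r$-th eigenvalue tends to an interior point $\theta$ of this bulk. Let $1/\Omega(z)$ be the Cauchy transform of the limit.

The vector $z_a$ is independent of $S-y_az_az_a^\top/n$. Concentration of quadratic forms and the Sherman–Morrison formula give, in probability,

$$\tfrac1nz_a^\top(z-S)^{-1}z_a-\frac1{\Omega(z)-y_a}\to0\qquad(\operatorname{Im}z>0).$$

For real $x$, the function $1/(\Omega-x)$ is the Cauchy transform of a law $\pi_x$. Its mean is $x+\beta\mu$, and its variance does not depend on $x$. Since $\theta$ is in the bulk, $\operatorname{Im}\Omega(\theta+\mathrm it)\ge c(1+t)$ for $t>0$. In particular $\pi_x$ has no atom at $\theta$. Put $\psi(x)=\pi_x((-\infty,\theta))$. Using $\|Qz_a\|\le\|z_a\|$ and exchangeability, we obtain

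$$\mathbb E\,\frac1m\sum_a\Bigl|\tfrac1n\|Qz_a\|^2-\psi(y_a)\Bigr|\to0. \tag{15}$$

Integrating the Cauchy transform along the vertical line through $\theta$ gives

$$\psi(x)-\psi(0)=\frac1\pi\operatorname{Re}\int_0^\infty\frac{x\,dt}{\Omega(\theta+\mathrm it)\,\bigl(\Omega(\theta+\mathrm it)-x\bigr)}.$$

So $\psi$ is real-analytic on $\mathbb R$. It is bounded, and it tends to $1$ at $-\infty$ and to $0$ at $+\infty$. It therefore agrees with no polynomial on any interval.

**The barrier.** With high probability, $y$ is admissible by (5) and its empirical law is close to $\nu_0$. Condition on this event, and let $y^*$ be the result of the descent for $\psi$. It is admissible, so the mixture of the planted laws is quiet by Theorem 5. By (13), (14) and (15), with high probability

$$\mathcal T(y^*)\le\bar E-(\delta/2-o(1))\,nm.$$

Since $\bar E\le nm$, this is the claimed barrier.

**Small $\mu$.** Put $s=\sqrt{\beta\mu}$, and rescale both angles and eigenvalues by $z=\beta+\mu+s\omega$. Let $\mathcal G$ be the Cauchy transform of the semicircle law on $[-2,2]$. The density above gives $z/\Omega(z)=1+s\mathcal G(\omega)$. Hence, as $\mu\to0$,

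$$\frac{\Omega(z)-\beta-\mu}{s}=\omega-\frac{z\,\mathcal G(\omega)}{1+s\,\mathcal G(\omega)}\longrightarrow\omega-\beta\mathcal G(\omega).$$

The rescaled $\theta$ tends to a point of $(-2,2)$. The rescaled $\psi$ therefore converges locally uniformly to the function $\psi_0$ built in the same way from $\omega-\beta\mathcal G(\omega)$. By the argument above, $\psi_0$ is not a polynomial on any interval. The rescaled $\nu_0$ tends to the semicircle law on $[-2\sqrt\kappa,2\sqrt\kappa]$.

Apply the descent to the rescaled angles, with this semicircle law and $\psi_0$. Its constant $\delta$ depends only on $\kappa$ and $\rho$. For all small $\mu$, (13) then holds for the rescaled $\psi$ with right side $-\delta/4$. Undoing the scaling, (14) lowers the error by at least $(s\delta/4-o(1))\,nm$. So we may take $\varepsilon=c\sqrt\mu$. ∎
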